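# An Elementary Proof of the Second-order Conic Reformulation of Wasserstein Distributionally Robust Two-stage Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that a distributionally robust two-stage linear program over a 1-Wasserstein ball, with uncertainty in the objective function, is exactly a second-order conic programming (SOCP) problem. This is the main theorem of Wang, You, Song and Zhang (arXiv:2002.06751). As printed there, the theorem is false, because its SOCP shares one recourse vector among all samples. We give a counterexample and identify what the printed SOCP computes. Under the same assumptions, we prove the correct form, which has one recourse vector per sample and goes back to Mohajerin Esfahani and Kuhn. The proof penalizes the cone constraints and reads the worst-case distribution off the first-order conditions. It uses no duality, minimax or separation theorem. We also include a direct proof of the companion theorem for uncertainty in the constraints.

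**Note to Practitioners.** When the second-stage prices are uncertain, each sample needs its own copy of the second-stage decision. A shared copy gives a valid upper bound on the cost. However, that bound sees only the sample mean and can lead to the wrong first-stage decision.

## I. Introduction

A two-stage program fixes one decision before a random vector is observed and a second decision afterwards. If the distribution is known only through samples, the distributionally robust (DR) approach minimizes the worst expected cost over a ball around the empirical distribution. This is an optimization over measures, so an exact finite reformulation is needed to solve it.

For 1-Wasserstein balls and uncertainty in the objective function, Wang, You, Song and Zhang [1, Theorem 1] state such a reformulation as an SOCP problem. Their statement needs a correction, namely a separate recourse vector for each sample. For bounded recourse sets, the corrected formula appears in the earlier work of Mohajerin Esfahani and Kuhn [2, Corollary 5.4].

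The usual proofs dualize twice. They first dualize the problem over measures, by conic duality [3] in [1], [2], or by the general theorems of [4], [5]. The simplest proof of this step that we know is that of Zhang, Yang and Gao [6]. They then dualize a maximization over the random vector for each sample. Alternatively, concavity reduces the problem to a robust program over perturbed samples [5], [7], to which a finite-dimensional strong duality theorem is applied.

In this work, we start from the SOCP problem and replace its cone constraints by a quadratic penalty. At a minimizer, the condition on the scalar variable is the transport budget. The condition on each recourse vector says that it is optimal at a displaced sample. These two facts prove exactness. Penalization is a classical way to obtain multipliers, see Beltrami [8] and McShane [9], but we are not aware of its use to prove this reformulation. Our contributions are as follows:

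- We prove the exact SOCP reformulation using only compactness, the Cauchy–Schwarz inequality and first-order conditions.
- We show that the printed version of [1, Theorem 1] fails, and give a sense in which it holds.
- We obtain a worst-case distribution from the same argument.

Section II sets up the problem and compares the proofs. Section III contains the main proof. Section IV treats uncertainty in the constraints. Section V discusses worst-case distributions, and Section VI concludes. Statement numbers of [1] refer to its arXiv version.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$ and $[N]=\{1,\dots,N\}$. Sums over $i$ run over $[N]$, and $\delta_\xi$ is the unit mass at $\xi$.

## II. Problem Formulation

### A. The Two-stage Linear Program

The first-stage decision $x$ lies in a compact set $\mathcal X\subset\mathbb R^n$ and costs $c^Tx$. Once $\xi\in\mathbb R^m$ is observed, the second-stage cost is

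$$Q(x,\xi)=\inf\{z(\xi)^Ty:\ A(\xi)x+By\ge b(\xi),\ y\in\mathbb R^l_+\},\tag{1}$$

where $B\in\mathbb R^{k\times l}$ and

$$z(\xi)=z_0+\sum_{j=1}^m\xi_jz_j,\qquad A(\xi)=A_0+\sum_{j=1}^m\xi_jA_j,\qquad b(\xi)=b_0+\sum_{j=1}^m\xi_jb_j .$$

As in the proofs of [1], $\xi$ ranges over all of $\mathbb R^m$. We allow any $l$, whereas [1] takes $l=m$. We also allow $Q=-\infty$.

**Assumption 1.** Problem (1) is feasible for every $x\in\mathcal X$ and $\xi\in\mathbb R^m$.

### B. The DR Problem over a 1-Wasserstein Ball

**Assumption 2.** All distributions considered have a finite first moment.

These are the two assumptions of [1]. The distance $W(\mathbb F,\mathbb F')$ is the infimum of $\mathbb E\|\xi-\xi'\|$ over all couplings of $\xi\sim\mathbb F$ and $\xi'\sim\mathbb F'$. Given samples $\hat\xi^1,\dots,\hat\xi^N$ and a radius $\epsilon>0$, let

$$\mathbb F_N=\frac1N\sum_i\delta_{\hat\xi^i},\qquad \mathcal F_N=\{\mathbb F:\ W(\mathbb F,\mathbb F_N)\le\epsilon\}.$$

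The DR problem is

$$\underset{x\in\mathcal X}{\text{minimize}}\ \ c^Tx+\beta(x),\qquad\text{where}\quad\beta(x)=\sup_{\mathbb F\in\mathcal F_N}\mathbb E_{\mathbb F}[Q(x,\xi)].\tag{2}$$

In both cases studied below, $Q(x,\cdot)$ is upper semicontinuous and grows at most linearly from above. Hence the expectations are defined in $[-\infty,\infty)$.

We need two immediate consequences of the definition of $W$. First, if $g$ is $\lambda$-Lipschitz, integrating $g(\xi)-g(\xi')\le\lambda\|\xi-\xi'\|$ against couplings gives

$$\mathbb E_{\mathbb F}[g]\le\lambda\epsilon+\frac1N\sum_i g(\hat\xi^i)\qquad\forall\,\mathbb F\in\mathcal F_N.\tag{3}$$

Second, consider the compact set

$$\mathcal B=\Big\{(\xi^1,\dots,\xi^N):\ \frac1N\sum_i\|\xi^i-\hat\xi^i\|\le\epsilon\Big\}.$$

For a point of $\mathcal B$, pairing $\xi^i$ with $\hat\xi^i$ shows that $\frac1N\sum_i\delta_{\xi^i}\in\mathcal F_N$. Thus

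$$\frac1N\sum_iQ(x,\xi^i)\le\beta(x)\qquad\forall\,(\xi^1,\dots,\xi^N)\in\mathcal B.\tag{4}$$

### C. Comparisons with Existing Proofs

- **Tools:** The proof in [2] uses conic duality for measures, the minimax theorem and conjugate calculus. The proof in [6] replaces the first of these by Legendre biconjugation and an interchangeability principle. It yields
$$\beta(x)=\min_{\lambda\ge0}\Big\{\lambda\epsilon+\frac1N\sum_i\sup_\xi\big[Q(x,\xi)-\lambda\|\xi-\hat\xi^i\|\big]\Big\},$$
and a further minimax argument is needed to reach the SOCP problem. The route through $\mathcal B$ in [5], [7] also needs a minimax or strong duality theorem. Our proof needs neither this formula nor such a theorem.
- **Degenerate cases:** Unbounded recourse sets and the value $Q=-\infty$ require no separate treatment here.
- **The worst-case distribution:** In [2] it is derived by dualizing once more. Here it is the object that proves the theorem.

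## III. Uncertainty in the Objective Function

Let $A$ and $b$ be constant, and write $Z^T=[z_1,\dots,z_m]$. Then $z(\xi)=z_0+Z^T\xi$ and

$$Q(x,\xi)=\inf_{y\in\mathcal Y(x)}z(\xi)^Ty,\qquad \mathcal Y(x)=\{y\ge0:\ Ax+By\ge b\}.\tag{5}$$

### A. Reformulation of the DR Problem

**Theorem 1.** *Let Assumptions 1–2 hold and let $Q$ be given by (5). For every $x\in\mathcal X$, $\beta(x)$ is the optimal value of the SOCP problem*

$$\begin{aligned}\inf_{\lambda,\,s_i,\,y_i}\quad&\lambda\epsilon+\frac1N\sum_is_i\\ \text{s.t.}\quad&\lambda\ge\|Zy_i\|,\quad s_i\ge z(\hat\xi^i)^Ty_i,\\ &Ax+By_i\ge b,\quad y_i\ge0,\qquad\forall i\in[N].\end{aligned}\tag{6}$$

*Consequently, the DR problem (2) is equivalent to minimizing $c^Tx+\lambda\epsilon+\frac1N\sum_is_i$ jointly over $x\in\mathcal X$ and the feasible set of (6).*

*Proof.* Fix $x$, write $\mathcal Y=\mathcal Y(x)$, and let $v\in[-\infty,\infty)$ be the value of (6).

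*Step 1: the upper bound.* Given a feasible point of (6), let $g(\xi)=\min_i z(\xi)^Ty_i$. This function is $\lambda$-Lipschitz, dominates $Q(x,\cdot)$, and satisfies $g(\hat\xi^i)\le s_i$. By (3), $\beta(x)\le v$.

*Step 2: a penalized problem.* Let $r$ be a positive integer so large that $\mathcal Y_r=\{y\in\mathcal Y:\|y\|\le r\}$ is nonempty. Minimize

$$\Phi=\lambda\epsilon+\frac1N\sum_i\Big[z(\hat\xi^i)^Ty_i+\frac r2\big(\|Zy_i\|-\lambda\big)_+^2\Big]\tag{7}$$

over $\lambda\ge0$ and $y_1,\dots,y_N\in\mathcal Y_r$. A minimizer exists because $\Phi$ is continuous, $\mathcal Y_r$ is compact and $\epsilon>0$. At a minimizer, put

$$t_i=r\big(\|Zy_i\|-\lambda\big)_+,\qquad \xi^i_r=\hat\xi^i+t_i\frac{Zy_i}{\|Zy_i\|},$$

with $\xi_r^i=\hat\xi^i$ if $t_i=0$. The function $w\mapsto(\|w\|-\lambda)_+^2$ is differentiable, including at $0$, since it lies between $0$ and $\|w\|^2$. Direct differentiation gives

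$$\frac{\partial\Phi}{\partial\lambda}=\epsilon-\frac1N\sum_it_i,\qquad\nabla_{y_i}\Phi=\frac1N\,z(\xi^i_r).$$

Since $\mathcal Y_r$ is convex, the first-order conditions are:

- (a) $\frac1N\sum_it_i\le\epsilon$, with equality if $\lambda>0$;
- (b) $y_i$ minimizes $z(\xi_r^i)^Ty$ over $y\in\mathcal Y_r$.

By (a), $(\xi_r^1,\dots,\xi_r^N)\in\mathcal B$ and $t_i\le N\epsilon$. Hence $\|Zy_i\|\le\lambda+N\epsilon/r$, so the $y_i$ are feasible in (6) with $\lambda+N\epsilon/r$ in place of $\lambda$ and with $s_i=z(\hat\xi^i)^Ty_i$. For any $y'_1,\dots,y'_N\in\mathcal Y_r$, it follows that

$$\begin{aligned}\frac1N\sum_iz(\xi_r^i)^Ty_i'&\ge\frac1N\sum_i\Big[z(\hat\xi^i)^Ty_i+t_i\|Zy_i\|\Big]\\&\ge\frac1N\sum_iz(\hat\xi^i)^Ty_i+\lambda\epsilon\ \ge\ v-\frac{N\epsilon^2}{r}.\end{aligned}\tag{8}$$

The first inequality is (b). The second uses $t_i\|Zy_i\|\ge t_i\lambda$ and (a). The third is the feasibility just noted.

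*Step 3: the limit.* Let $r\to\infty$ along a subsequence on which $(\xi_r^1,\dots,\xi_r^N)$ converges to some $(\xi_*^1,\dots,\xi_*^N)\in\mathcal B$. Each point of $\mathcal Y$ lies in $\mathcal Y_r$ for all large $r$, so (8) gives

$$\frac1N\sum_iz(\xi_*^i)^Ty'_i\ge v\qquad\forall\,y_1',\dots,y_N'\in\mathcal Y.\tag{9}$$

Take the infimum over each $y_i'$. Together with (4) and Step 1, this yields

$$v\le\frac1N\sum_iQ(x,\xi^i_*)\le\beta(x)\le v.\tag{10}$$

Thus $\beta(x)=v$. As this holds for every $x$, the second assertion follows. ∎

The next two remarks cover the other norms in [1, Table I] and the supports allowed in [2, Corollary 5.4].

**Remark 1 (other norms).** If $W$ is defined by the $l_q$-norm, Theorem 1 holds with $\|Zy_i\|_{q^*}$ in (6), where $1/q+1/q^*=1$. Step 1 then uses Hölder's inequality.

For $1<q<\infty$, use the $l_{q^*}$-norm in the penalty and replace $Zy_i/\|Zy_i\|$ by the gradient of that norm at $Zy_i$. This gradient has $l_q$-norm one, and its inner product with $Zy_i$ is $\|Zy_i\|_{q^*}$. Steps 2–3 are otherwise unchanged.

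For $q\in\{1,\infty\}$, apply this result to an exponent $\tilde q\in(1,\infty)$ and the radius $\kappa\epsilon$, where $\kappa=m^{|1/q-1/\tilde q|}$. Since $\kappa\|\cdot\|_{\tilde q^*}\ge\|\cdot\|_{q^*}$, the value of (6) does not decrease. We therefore obtain points satisfying (9) whose mean $l_q$-displacement is at most $\kappa^2\epsilon$. A cluster point as $\tilde q\to q$ gives (10).

**Remark 2 (polyhedral supports).** Suppose that the distributions must be supported on $\Xi=\{\xi:H\xi\le h\}$, which contains the samples. Append to $y$ a vector $\gamma\ge0$ with cost $\gamma^T(h-H\xi)$. The new second-stage cost equals $Q$ on $\Xi$ and $-\infty$ elsewhere, which enforces the support. By Theorem 1, $\beta(x)$ is given by (6) with its first two constraints replaced by

$$\lambda\ge\|Zy_i-H^T\gamma_i\|,\qquad s_i\ge z(\hat\xi^i)^Ty_i+\gamma_i^T(h-H\hat\xi^i),\qquad\gamma_i\ge0 .$$

### B. The Program with a Shared Recourse Vector

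The SOCP problem printed in [1, Theorem 1] is (6) with the extra constraint $y_1=\dots=y_N$. This constraint enters between (20) and (21) of [1], where one recourse vector is chosen for all samples. Denote the resulting value by $\bar\beta(x)$. With $\bar\xi=\frac1N\sum_i\hat\xi^i$, eliminating $\lambda$ and the $s_i$ gives

$$\bar\beta(x)=\inf_{y\in\mathcal Y(x)}\big\{z(\bar\xi)^Ty+\epsilon\|Zy\|\big\}.\tag{11}$$

**Example 1.** Let $n=m=l=1$, $\mathcal X=[0,1]$, $c=1/8$, $z(\xi)=\xi$ and $\mathcal Y(x)=[0,x]$. Take the samples $-1$ and $1$, and let $\epsilon=1/4$. Then $Q(x,\xi)=x\min\{\xi,0\}$ is $x$-Lipschitz in $\xi$, so (3) gives $\beta(x)\le x/4-x/2$. Moving the sample $-1$ to $-1/2$ attains this bound. Hence

$$\beta(x)=-x/4,\qquad\text{whereas}\qquad\bar\beta(x)=0 .$$

The DR problem minimizes $-x/8$ and has the unique solution $x=1$. The printed program minimizes $x/8$ and has the unique solution $x=0$. Both assertions of [1, Theorem 1] therefore fail. Restricting the support cannot close the gap in value, since it can only decrease $\beta$.

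**Corollary 1.** *Under the hypotheses of Theorem 1,*

$$\beta(x)\le\bar\beta(x)=\max_{\|\xi-\bar\xi\|\le\epsilon}Q(x,\xi)=\inf_{y\in\mathcal Y(x)}\ \sup_{\mathbb F\in\mathcal F_N}\mathbb E_{\mathbb F}[z(\xi)^Ty].$$

*In particular, the printed program is exact if $N=1$. It is also exact for the model in which $y$ is chosen before $\xi$ is observed.*

*Proof.* The inequality holds because a constraint has been added to (6). Problem (11) is (6) for the single sample $\bar\xi$, so (4) and (10) give the first equality. For fixed $y$, (3) bounds the inner supremum by the objective of (11). Shifting every sample by $\epsilon Zy/\|Zy\|$, or by $0$ if $Zy=0$, attains the bound. This gives the second equality. ∎

Thus the printed program is the classical robust program around the sample mean, which is the one-cluster model of [7].

## IV. Uncertainty in the Constraints

For completeness, we also prove [1, Theorem 2 and Corollary 1]. No novelty is claimed here. The closed form is in [2, Theorem 6.3], [10] and [11], and the hardness is in [10]. Moving a small mass over a long distance is a known device, see [2], [12].

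Let $z$ be constant, and define

$$\mathcal P=\{p\in\mathbb R^k_+:B^Tp\le z\},\qquad C=[b_1-A_1x,\dots,b_m-A_mx]^T,$$

$$\ell_p(\xi)=(Cp)^T\xi+p^T(b_0-A_0x).$$

Let $\mathcal E$ be the finite set of extreme points of $\mathcal P$. We use linear programming duality [13] in the following form. Under Assumption 1, $Q\equiv-\infty$ if $\mathcal P$ is empty, and otherwise

$$Q(x,\xi)=\max_{p\in\mathcal P}\ell_p(\xi)=\max_{p\in\mathcal E}\ell_p(\xi).\tag{12}$$

**Theorem 2.** *Let Assumptions 1–2 hold and let $z$ be constant. Then*

$$\beta(x)=\inf\Big\{\lambda\epsilon+\frac1N\sum_is_i:\ s_i\ge\ell_p(\hat\xi^i),\ \lambda\ge\|Cp\|,\ \ \forall i\in[N],\ p\in\mathcal P\Big\}.\tag{13}$$

*The set $\mathcal P$ may be replaced by $\mathcal E$, which makes (13) an SOCP problem. Computing $\beta(x)$ is NP-hard.*

*Proof.* If $\mathcal P$ is empty, both sides are $-\infty$. Otherwise, let

$$S=\frac1N\sum_iQ(x,\hat\xi^i),\qquad L=\max_{p\in\mathcal E}\|Cp\|.$$

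By (12), $Q(x,\cdot)$ is $L$-Lipschitz, so (3) gives $\beta(x)\le S+\epsilon L$.

Conversely, take $p\in\mathcal P$, a unit vector $u$ with $(Cp)^Tu=\|Cp\|$, and $\theta\in(0,1)$. Move a fraction $\theta$ of the mass of each sample by $\epsilon u/\theta$. The resulting distribution lies in $\mathcal F_N$. Since $Q\ge\ell_p$,

$$\beta(x)\ge(1-\theta)S+\frac\theta N\sum_i\ell_p(\hat\xi^i)+\epsilon\|Cp\|.$$

Letting $\theta\to0$ gives $\beta(x)\ge S+\epsilon\|Cp\|$ for all $p\in\mathcal P$. Therefore

$$\beta(x)=S+\epsilon L,\qquad \max_{p\in\mathcal P}\|Cp\|=L.\tag{14}$$

With either $\mathcal P$ or $\mathcal E$, the least feasible values in (13) are $s_i=Q(x,\hat\xi^i)$ and $\lambda=L$. This proves both reformulations.

For hardness, take a graph with $k$ vertices and $m$ edges. Let $B=I$, let $z$ be the all-one vector, and let $b_0=0$ and all $A_j=0$. Choose $b_1,\dots,b_m$ so that $C$ is the signed edge–vertex incidence matrix. Zero rows or columns can be added if $k=l=m$ is required. Assumption 1 holds and $\mathcal E=\{0,1\}^k$. For $N=1$, $\hat\xi^1=0$ and $\epsilon=1$, (14) gives

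$$\beta(x)^2=\max_{p\in\{0,1\}^k}\|Cp\|^2.$$

This is the size of a maximum cut, which is NP-hard to compute [14]. ∎

## V. The Worst-case Distribution

For uncertainty in the objective function, the proof of Theorem 1 also establishes [1, Lemma 1 and Theorem 4].

**Theorem 3.** *Under the hypotheses of Theorem 1,*

$$\beta(x)=\max_{(\xi^1,\dots,\xi^N)\in\mathcal B}\ \frac1N\sum_iQ(x,\xi^i).$$

*For every maximizer, $\frac1N\sum_i\delta_{\xi^i}$ is a worst-case distribution.*

*Proof.* By (4), no point of $\mathcal B$ gives more than $\beta(x)$, and by (10) the point $(\xi_*^1,\dots,\xi_*^N)$ gives $\beta(x)$. The distribution associated with any point of $\mathcal B$ lies in $\mathcal F_N$. ∎

In [1] the same conclusion is stated for uncertainty in the constraints. It fails in that case, as an example from [2] shows.

**Example 2.** Let $Q(x,\xi)=\min\{y\ge0:y\ge\xi-1\}=(\xi-1)_+$, with $N=1$, $\hat\xi^1=0$ and $\epsilon=1$. By (14), $\beta(x)=1$, while $Q$ vanishes on $\mathcal B=[-1,1]$. Moreover, $Q(x,\xi)<|\xi|$ for $\xi\ne0$, and $\mathbb E_{\mathbb F}|\xi|\le1$ for all $\mathbb F\in\mathcal F_N$. Hence no distribution attains $\beta(x)$.

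## VI. Conclusion

We have proved the exact SOCP reformulation for uncertainty in the objective function from the first-order conditions of a penalized problem. The same argument produces a worst-case distribution. The reformulation needs one recourse vector per sample, and the shared vector of [1] gives an upper bound that can be strict. For uncertainty in the constraints, the reformulation and hardness result of [1] hold, although a worst-case distribution need not exist.
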